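\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seclem}[secthm]{Lemma}
\newtheorem{secprop}[secthm]{Proposition}
\theoremstyle{definition}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}
\newtheorem{secass}[secthm]{Assumption}
\def\red{\hfill $\lhd$}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cQ}{{\mathsf Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Adj}{{\rm Adj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Least Tracking Error of Privacy-Preserving Regulators\\ for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

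\begin{abstract}
A regulator that sees only the tracking error relies on an \emph{internal model} of the reference, and this model accumulates the noise added for \emph{differential privacy}. In this paper, we ask how small the error of a private regulator can be, for a known discrete-time linear plant and exosystem under the standard solvability assumptions. Privacy is imposed on the closed loop and hides perturbations of the error of bounded $2$-norm. Controllers may be nonlinear, time-varying and randomized. First, when no mode lies outside the unit circle, we show that the error can be driven to zero with $(\varepsilon,\delta)$-differential privacy for all time. For $\delta>0$, the least expected error energy up to time $T$, in the worst case over a large ball of initial states and perturbations, is asymptotically an explicit constant times the log-determinant of the regularized \emph{observability Gramian}. This log-determinant grows as $\kappa\ln T$, where $\kappa$ is the sum of the squared sizes of the Jordan blocks on the unit circle. Next, for exponentially unstable systems, we show that the growth is linear, and we find its exact rate under a Riccati condition and a terminal penalty. Finally, we determine the optimal order of growth for adjacency in every finite $p$-norm, both for $\delta>0$ and for $\delta=0$.
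\end{abstract}

\section{Introduction}
Networked controllers act on measurements that describe the people they serve. In a power grid, for instance, a change in one household's consumption disturbs the regulated voltages and currents, and the corrective input is visible to other households. Differential privacy~\cite{DMN:06,DKM:06} quantifies how much such a signal reveals, and it has been developed for dynamical systems in~\cite{NP:14} and many later works.

Kawano and Cao~\cite{KC:20} brought this concept into output regulation by treating the tracking error as the private data and the controller as the mechanism. They seek a controller with a small $H_\infty$-norm, so that little noise is needed at its output, and they identify an obstruction. For a strictly proper plant, the standard error-feedback regulator inherits the eigenvalues of the exosystem, as the internal model principle~\cite{FW:76} predicts, and so it is not asymptotically stable. They therefore give the controller direct access to the state of the exosystem. The added noise still keeps the error from converging, and the joint design of the controller and its randomness is left as a research direction. This raises the question studied here: \emph{if a private controller sees only the error, how well can it regulate?}

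We answer this question over all causal randomized controllers, for a known linear system without stochastic disturbances. Suppose that the modes of the plant and exosystem lie in the closed unit disc, and that perturbations of the error of $2$-norm at most $c$ are to be hidden with $0<\delta<1$. Then the error can be driven to zero, but its expected energy is infinite. Its least value up to time $T$ is asymptotically
\begin{align}
c^2v_*\ln\det(I+\cO_T)\ \sim\ c^2v_*\Bigl(\sum_i m_i^2\Bigr)\ln T .\label{headline}
\end{align}
Here, $\cO_T$ is the observability Gramian of the plant and exosystem, the $m_i$ are the sizes of the Jordan blocks on the unit circle, and $v_*$ is an explicit function of $(\varepsilon,\delta)$. The energy is taken in the worst case over a ball of initial states and perturbations, whose radius tends to infinity after $T$ does. The optimum is attained by the classical regulator with a decreasing observer gain and white Gaussian input noise, whose variance is randomized only when $\delta$ or $\varepsilon$ is large. We also obtain the exact linear rate for exponentially unstable systems, under a Riccati condition and with a terminal penalty, and the optimal orders for all finite $p$-norms and for $\delta=0$. For example, setting $\delta=0$ changes the order in~\eqref{headline} from $\ln T$ to $(\ln T)^2$.

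Several earlier works relate privacy to control performance. The papers~\cite{WHM:17,YJ:18} evaluate the cost of specific Laplace and Gaussian mechanisms, and~\cite{DL:17} optimizes within a linear two-stage architecture. The limits in~\cite{KKC:21} concern linear tracking controllers with a fixed noise distribution. In~\cite{LKC:24}, a stochastic quantizer gives zero asymptotic error, but the state of the exosystem is available and only the initial state of the plant is protected. These works do not bound the performance of arbitrary private controllers. For static queries, the closest result is due to Wei, Bienstock and Polychroniadou~\cite{WBP:26}. They prove that, for small enough $\delta$, Gaussian noise is asymptotically optimal in high dimension among \emph{additive} noises, and we use their supporting-line argument. Lower bounds for general mechanisms, such as those for continual counting in~\cite{HUU:23}, typically lose constant factors and also hold for mechanisms that see all data in advance. No bound of the latter kind can give~\eqref{headline}, because with the whole record in hand the reference can be estimated privately with bounded error energy.

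Our main contribution is thus a lower bound that uses causality and loses no constant. Its correlation test belongs to the family of fingerprinting arguments~\cite{BUV:14,DSS:15}. The matching controller combines known ingredients. Input noise gives a privacy level independent of the dynamics~\cite{NP:14,KC:20}, and the logarithmic growth of cumulative least squares errors is classical~\cite{LR:79,Wei:87}.

The paper proceeds as follows. Section~\ref{DPA:s} defines privacy in closed loop and bounds the error of private predictors in terms of the Gramian. Section~\ref{PPR:s} constructs regulators and proves their optimality. Section~\ref{Ex:s} gives examples. Section~\ref{Oth:s} treats other norms and $\delta=0$, and Section~\ref{Con:s} closes the paper.

{\bf Notations:} The vector $p$-norm is $|\cdot|_p$. The Euclidean norm and its induced matrix norm are both written as $|\cdot|$, the inner product is $\ip{\cdot}{\cdot}$, and $|x|_P^2:=x^\top Px$. The spectral radius of $A$ is $\rho(A)$, and $^*$ is the conjugate transpose. When a horizon $T$ is understood, a signal $z$ is identified with the stacked vector $[z(0);\cdots;z(T-1)]$, and $z_{<t}:=[z(0);\cdots;z(t-1)]$. We write $f\lesssim g$ if $f$ is at most a constant multiple of $g$, with a constant independent of time and horizon, and $f\asymp g$ if also $g\lesssim f$. The upper tail of the standard normal distribution is $\cQ$. Throughout, $\varepsilon>0$ and $c>0$ are fixed.

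\section{Differential Privacy Analysis}\label{DPA:s}
In this section, we first specify the mechanism induced by a controller. We then describe least squares prediction in terms of the observability Gramian. Last, we show that no private predictor is asymptotically better than least squares applied to noisy data.

Consider the following plant, exosystem and tracking error:
\begin{align}
\left\{\begin{array}{l}
x_p(t+1)=A_px_p(t)+B_pu(t),\qquad x_r(t+1)=A_rx_r(t),\\
e(t)=C_px_p(t)+D_pu(t)-C_rx_r(t)+d(t).
\end{array}\right.\label{sys}
\end{align}
The unknown deterministic signal $d(t)\in\bR^q$ is the effect of the users' behavior on the error, such as a temporary change of the reference or the transient caused by a load change. The exosystem may be absent. Define
\begin{align*}
x:=\begin{bmatrix}x_p\\x_r\end{bmatrix}\in\bR^n,\quad
A:=\begin{bmatrix}A_p&0\\0&A_r\end{bmatrix},\quad
B:=\begin{bmatrix}B_p\\0\end{bmatrix},\quad
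C:=\begin{bmatrix}C_p&-C_r\end{bmatrix}.
\end{align*}
The matrices are known, whereas the \emph{input data} $\zeta:=[x_0;d]$, with $x_0:=x(0)$, are not. The following assumption is in force in the whole paper. It is implied by the standard ones in~\cite{Huang:04,KC:20}.

\begin{secass}\label{reg:ass}
The pair $(A_p,B_p)$ is stabilizable, the pair $(C,A)$ is detectable, $\rho(A)\ge1$, and there exist $X$ and $U$ such that $XA_r=A_pX+B_pU$ and $C_pX+D_pU=C_r$.\red
\end{secass}

\subsection{Differential Privacy in Closed Loop}
A \emph{controller} is any sequence of measurable maps $u(t)=k_t(e_{<t},\omega)$, where $\omega$ is a random seed whose distribution does not depend on the input data. As in~\cite{KC:20}, $u(t)$ does not depend on $e(t)$.

\begin{secdefn}\label{DP:def}
Let $1\le p<\infty$ and $0\le\delta<1$. A controller is \emph{$(\varepsilon,\delta)$-differentially private for $\Adj_p^c$} if, for every $T$, every $x_0$ and every pair with $|d-d'|_p\le c$, the closed-loop inputs $u$ and $u'$ generated by $[x_0;d]$ and $[x_0;d']$ satisfy
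\begin{align*}
\bP(u\in\cS)\le{\rm e}^\varepsilon\,\bP(u'\in\cS)+\delta
\end{align*}
for all Borel sets $\cS$.\red
\end{secdefn}

The forced response $x_f(t):=\sum_{k<t}A^{t-1-k}Bu(k)$ is known to the controller, and $x(t)=A^tx_0+x_f(t)$. Hence, the controller can compute
\begin{align}
z(t):=e(t)-Cx_f(t)-D_pu(t)=CA^tx_0+d(t).\label{z}
\end{align}
By induction on $t$, the closed-loop input $u(t)$ is a function of $(z_{<t},\omega)$, and every such function is realized by a controller. Definition~\ref{DP:def} says that the mechanism $z\mapsto u$ is differentially private for the relation $|z-z'|_p\le c$.

\begin{secrem}\label{open:rem}
In~\cite{KC:20}, privacy is required of the open-loop map $e\mapsto u$. For a linear controller with additive noise and a public initial state, the two requirements are equivalent. Indeed, write $u=\mathsf Ke+w$ with $\mathsf K$ strictly causal, and $e=z+\mathsf Nu$ with $\mathsf N$ causal. Then $u=(I-\mathsf{KN})^{-1}(\mathsf Kz+w)$ is an invertible function of the open-loop output for the input $z$. For nonlinear controllers, Proposition~\ref{open:prop} shows why the closed-loop definition is needed. Note that Definition~\ref{DP:def} protects $d$, and not the nominal reference that the plant is asked to follow.\red
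\end{secrem}

To calibrate Gaussian noise, define
\begin{align*}
\Delta(\mu):=\cQ\Bigl(\frac\varepsilon\mu-\frac\mu2\Bigr)-{\rm e}^\varepsilon\cQ\Bigl(\frac\varepsilon\mu+\frac\mu2\Bigr),\qquad
\Psi(v):=1-\Delta(v^{-1/2}),
\end{align*}
with the continuous extensions $\Delta(0)=0$, $\Delta(\infty)=1$ and $\Psi(0)=0$. By~\cite[Theorem~8]{BW:18}, adding i.i.d. Gaussian noise of variance $c^2v$ to a vector is $(\varepsilon,\delta)$-differentially private for $\Adj_2^c$ if and only if $\Psi(v)\ge1-\delta$. If $v$ is drawn at random beforehand, then conditioning on $v$ shows that $\bE\Psi(v)\ge1-\delta$ is sufficient. The next lemma identifies the best choice. For small $\delta$, its inequality is the supporting-line property of~\cite[Lemma~3.2]{WBP:26}.

\begin{seclem}\label{v:lem}
Let $0<\delta<1$. The equation $\Psi(v)=v\Psi'(v)$ has a unique positive solution $v_0$. Define
\begin{align}
v_1:=\max\{v_0,\Psi^{-1}(1-\delta)\},\qquad v_*:=\frac{(1-\delta)v_1}{\Psi(v_1)} .\label{vstar}
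\end{align}
The random variable $v$ that equals $v_1$ with probability $v_*/v_1$, and zero otherwise, satisfies $\bE v=v_*$ and $\bE\Psi(v)=1-\delta$. Moreover, with $\lambda:=1/\Psi'(v_1)$,
\begin{align}
\mu^{-2}\ge v_*-\lambda\bigl(\Delta(\mu)-\delta\bigr)\quad\text{for all }\mu>0.\label{support}
\end{align}
\end{seclem}
\begin{proof}
Differentiation gives
\begin{align*}
\Psi'(v)=\frac{v^{-3/2}}{2\sqrt{2\pi}}\exp\Bigl(-\frac12\Bigl(\frac1{2\sqrt v}-\varepsilon\sqrt v\Bigr)^2\Bigr),\qquad
\frac{\Psi''(v)}{\Psi'(v)}=\frac{1-12v-4\varepsilon^2v^2}{8v^2}.
\end{align*}
Thus, $\Psi$ increases from $0$ to $1$ and is first convex and then concave. The function $\Psi-v\Psi'$ has the derivative $-v\Psi''$, so it decreases from $0$ and then increases to $1$. It therefore has one positive zero $v_0$, which lies in the concave part. The statements on the random variable follow from~\eqref{vstar}.

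The tangent to $\Psi$ at $v_1\ge v_0$ lies above $\Psi$ on the concave part. It is non-negative at $v=0$, so it also lies above $\Psi$ on the convex part. In both cases of the maximum in~\eqref{vstar}, it passes through $(v_*,1-\delta)$. Hence, $\Psi(v)\le1-\delta+\Psi'(v_1)(v-v_*)$, which is~\eqref{support} for $v=\mu^{-2}$.
\end{proof}

\begin{secrem}\label{v:rem}
If $\varepsilon\le2$ and $\delta\le1/2$, then $v$ is deterministic and $v_*=\Psi^{-1}(1-\delta)$. Indeed, $\Delta$ decreases with $\varepsilon$, and $\Delta(\sqrt{2\pi})\approx0.527$ at $\varepsilon=2$. So $v=\Psi^{-1}(1-\delta)$ satisfies $v^{-1/2}\le\sqrt{2\pi}$, and thus $v\Psi'(v)\le1/2\le\Psi(v)$, that is, $v\ge v_0$.\red
\end{secrem}

\subsection{Connection with the Observability Gramian}
To cancel the free response in~\eqref{z}, a regulator has to predict it. Define
\begin{align*}
&O_t:=[C;CA;\cdots;CA^{t-1}],\qquad \cO_t:=O_t^\top O_t,\qquad\cO_0:=0,\\
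&\Pi_t:=A^t(I+\cO_t)^{-1}(A^t)^\top,\qquad K_t:=A\Pi_tC^\top(I+C\Pi_tC^\top)^{-1}.
\end{align*}
The regularized least squares prediction of $A^tx_0$ is $\hat x(t):=A^t(I+\cO_t)^{-1}O_t^\top z_{<t}$. It is the Kalman predictor~\cite{AM:79} for a standard Gaussian $\zeta$, and so it obeys
\begin{align}
\hat x(t+1)=A\hat x(t)+K_t\nu(t),\qquad\nu(t):=z(t)-C\hat x(t),\qquad\hat x(0)=0.\label{KF}
\end{align}
Its error is the following linear function of the input data:
\begin{align}
\tilde x(t):=\hat x(t)-A^tx_0=A^t(I+\cO_t)^{-1}(O_t^\top d_{<t}-x_0).\label{err}
\end{align}

Let $m_i$ be the sizes of the complex Jordan blocks of $A$ with eigenvalues on the unit circle, and let
\begin{align*}
\kappa:=\sum_im_i^2 .
\end{align*}
The next lemma is proved in the Appendix.

\begin{seclem}\label{gram:lem}
\begin{enumerate}
\item If $\rho(A)=1$, then $\Pi_t=O(1/t)$ and $\ln\det(I+\cO_t)=\kappa\ln t+O(1)$. Moreover, there are complex basis matrices $S_t^c$ of the invariant subspace for the eigenvalues on the unit circle such that $|A^jS_t^c|\lesssim t^{-1/2}$ for $0\le j\le2t$, and $(S_t^c)^*\cO_tS_t^c$ has a positive definite limit.
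\item If $\rho(A)>1$, let $V_u$ be a basis matrix of the invariant subspace for the eigenvalues outside the unit circle, with $AV_u=V_uA_u$. Then
\begin{align*}
\Pi_t\to\Pi:=V_u\Omega_u^{-1}V_u^*,\qquad\Omega_u:=\sum_{j\ge1}(CV_uA_u^{-j})^*(CV_uA_u^{-j})\succ0 .
\end{align*}
\end{enumerate}
\end{seclem}

Fix a real matrix $L$ with $n$ columns, and let $H$ be the matrix of the map $\zeta\mapsto[L\tilde x(0);\cdots;L\tilde x(T-1)]$. By~\eqref{err}, its $t$th block row is
\begin{align}
H_t=Y_t^\top\begin{bmatrix}-I&O_t^\top&0\end{bmatrix},\qquad Y_t:=(I+\cO_t)^{-1}(LA^t)^\top .\label{H}
\end{align}
Consequently, $H_tH_t^\top=L\Pi_tL^\top$, and
\begin{align*}
\Gamma_T:=\tr(HH^\top)=\sum_{t<T}\tr(L\Pi_tL^\top).
\end{align*}

\begin{seclem}\label{H:lem}
There is a constant $k_H>0$ such that $|H|\le k_H$ for all $T$. If $\rho(A)=1$ and $L=C$, then $\Gamma_T=\ln\det(I+\cO_T)+O(1)=\kappa\ln T+O(1)$.
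\end{seclem}
\begin{proof}
By Lemma~\ref{gram:lem}, $\Pi_t$ and $K_t$ are bounded. For a standard Gaussian $\zeta$, the innovations $\nu(t)$ are independent with covariances $I+C\Pi_tC^\top$. Hence, the linear map $\zeta\mapsto\nu$ has norm at most $\sup_t|I+C\Pi_tC^\top|^{1/2}$. Choose $L_0$ such that $A+L_0C$ is Schur stable. Since $\nu=d-C\tilde x$,
\begin{align*}
\tilde x(t+1)=(A+L_0C)\tilde x(t)+K_t\nu(t)+L_0(\nu(t)-d(t)),\qquad\tilde x(0)=-x_0 .
\end{align*}
This gives $|\tilde x|\lesssim|\zeta|$, which is the first claim. The second follows by summing
\begin{align*}
\ln\frac{\det(I+\cO_{t+1})}{\det(I+\cO_t)}=\ln\det(I+C\Pi_tC^\top)=\tr(C\Pi_tC^\top)+O\bigl((t+1)^{-2}\bigr).
\end{align*}
\end{proof}

Thus, input data of bounded norm cause a bounded prediction error energy, whereas white noise causes an energy of the order of $\Gamma_T$.

\subsection{A Lower Bound for Private Predictors}
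A \emph{predictor} is a sequence $\hat s(t)$ of measurable functions of $(z_{<t},\omega)$. Its error is
\begin{align*}
r(t):=\hat s(t)-LA^tx_0 .
\end{align*}
It is called private if the mechanism $z\mapsto\hat s$ is differentially private.

We test predictors on the input data $\zeta=\eta H^\top g$, where $\eta>0$ and $g$ is random. By~\eqref{H} and~\eqref{z}, these data satisfy
\begin{align}
x_0=-\eta\sum_{t<T}Y_tg(t),\qquad d(k)=\eta CA^k\sum_{k<t<T}Y_tg(t),\qquad z(k)=-\eta CA^k\sum_{t\le k}Y_tg(t).\label{mask}
\end{align}
In words, the initial state is a sum of increments, and the perturbation conceals the $t$th increment until the prediction at time $t$ has been made. Let $P_0$ be the orthogonal projector onto the range of $[Y_0\ \cdots\ Y_{T-1}]^\top$, and let $P_1:=I-P_0$. The rank of $P_0$ is at most $n$, and $x_0$ depends on $g$ only through $P_0g$.

\begin{seclem}\label{mask:lem}
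Let $\cI\subseteq\{0,\dots,T-1\}$. Let $g(t)$, $t\in\cI$, be standard Gaussian vectors, independent of each other and of $\omega$, and let $g(t)=0$ for $t\notin\cI$. Set $\Gamma:=\sum_{t\in\cI}\tr(L\Pi_tL^\top)$. Then $|H^\top g|^2$ has mean $\Gamma$ and variance at most $2k_H^2\Gamma$. Moreover, the error of any predictor on the data $\zeta=\eta H^\top g$ satisfies, for all $a,R>0$,
\begin{align}
\bP\Bigl(|r|+k_H|\zeta|\le R,\ \ \ip gr\le\eta|H^\top g|^2-aR\Bigr)\le{\rm e}^{-a^2/2}.\label{mart}
\end{align}
\end{seclem}
\begin{proof}
Let $F$ consist of the block rows $H_t$, $t\in\cI$. The mean is $\tr(FF^\top)=\Gamma$, and the variance is $2\tr((FF^\top)^2)\le2k_H^2\Gamma$.

Next, let $r':=r-H\zeta$, so that $r'(t)=\hat s(t)-L\hat x(t)$. By~\eqref{mask}, $r'(t)$ is a function of $(g_{<t},\omega)$. Successive conditioning therefore yields
\begin{align*}
\bE\exp\Bigl(-\frac aR\ip g{r'}-\frac{a^2}{2R^2}|r'|^2\Bigr)\le1 .
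\end{align*}
On the event in~\eqref{mart}, we have $|r'|\le R$ and $\ip g{r'}=\ip gr-\eta|H^\top g|^2\le-aR$. The exponent is then at least $a^2/2$, and Markov's inequality gives~\eqref{mart}.
\end{proof}

Causality thus forces the error to be correlated with $g$. Privacy limits how closely the \emph{direction} of the error can be aligned with $g$. Together, these two facts bound the size of the error from below.

\begin{secthm}\label{pred:thm}
Let $0<\delta<1$, and suppose that $\Gamma_T\to\infty$. Then
\begin{align*}
\lim_{b\to\infty}\ \liminf_{T\to\infty}\ \frac1{\Gamma_T}\inf_{\hat s}\sup_{|\zeta|\le b}\bE|r|^2\ \ge\ c^2v_*,
\end{align*}
where the infimum is over all predictors that are $(\varepsilon,\delta)$-differentially private for $\Adj_2^c$.
\end{secthm}
\begin{proof}
Let $\beta:=c(v_*+\lambda\delta)^{1/2}$ with $\lambda$ from Lemma~\ref{v:lem}. Fix $\theta\in(0,1)$ so small that $c_\theta:=c-(2\beta+2)\sqrt\theta>0$. Take any private predictor for each $T$. Below, $o(1)$ refers to $T\to\infty$ with $\theta$ fixed.

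Let $g$ and $g'$ be standard Gaussian vectors, independent of each other and of $\omega$, and set
\begin{align*}
\eta:=\frac c{\theta\sqrt{\Gamma_T}},\qquad\tilde g:=P_0g+P_1(g\cos\theta+g'\sin\theta),\qquad\zeta:=\eta H^\top g,\qquad\tilde\zeta:=\eta H^\top\tilde g .
\end{align*}
The pairs $(g,\tilde g)$ and $(\tilde g,g)$ have the same distribution, and $\zeta$ and $\tilde\zeta$ have the same initial state. By Lemma~\ref{mask:lem}, $|H^\top g|^2/\Gamma_T\to1$ and $|\zeta|\to c/\theta$ in probability. The covariance of $g-\tilde g$ is $(2-2\cos\theta)P_1$. Hence, $|H^\top(g-\tilde g)|^2/(2-2\cos\theta)$ has mean at most $\Gamma_T$ and variance at most $2k_H^2\Gamma_T$. Since $2-2\cos\theta<\theta^2$, Chebyshev's inequality gives
\begin{align}
\bP(|\zeta-\tilde\zeta|>c)=o(1).\label{adj}
\end{align}

\emph{Step 1 (privacy).} For a vector $y$, let $\hat y:=P_1y/|P_1y|$; if $P_1y=0$, let $\hat y$ be a fixed unit vector in the range of $P_1$. Let $r$ and $\tilde r$ be the errors on $\zeta$ and $\tilde\zeta$. Condition on $(g,\tilde g)$. Because the initial states agree, the error is the same function of $\hat s$ in both runs. We may therefore apply differential privacy to the set
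\begin{align*}
\cS:=\bigl\{y:\ip g{\hat y}^2-\ip{\tilde g}{\hat y}^2>2\varepsilon\bigr\}
\end{align*}
whenever $|\zeta-\tilde\zeta|\le c$. Averaging and using~\eqref{adj}, we get $\bP(r\in\cS)\le{\rm e}^\varepsilon\bP(\tilde r\in\cS)+\delta+o(1)$. Define $\Lambda:=(\ip g{\hat r}^2-\ip{\tilde g}{\hat r}^2)/2$. Exchanging $g$ and $\tilde g$ shows that $\bP(\tilde r\in\cS)=\bP(\Lambda<-\varepsilon)$. Thus,
\begin{align}
\bP(\Lambda>\varepsilon)-{\rm e}^\varepsilon\bP(\Lambda<-\varepsilon)\le\delta+o(1).\label{test}
\end{align}

Let $h:=\ip g{\hat r}$, $\xi:=\ip{g'}{\hat r}$ and $\mu:=\theta|h|$. The unit vector $\hat r$ is a function of $(g,\omega)$, so $\xi$ is standard normal and independent of $h$. Since $\ip{\tilde g}{\hat r}=h\cos\theta+\xi\sin\theta$,
\begin{align*}
\Lambda=\tfrac12h^2\sin^2\theta-h\xi\sin\theta\cos\theta-\tfrac12\xi^2\sin^2\theta .
\end{align*}
Conditionally on $h$, the left-hand side of~\eqref{test} is therefore a function $\Delta_\theta(\mu)$, and this function depends neither on $T$ nor on the predictor.

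We claim that $\gamma_\theta:=\sup_{\mu\ge0}|\Delta_\theta(\mu)-\Delta(\mu)|\to0$ as $\theta\to0$. Take any sequences $\theta_k\to0$ and $\mu_k\to\bar\mu\in[0,\infty]$. The conditional distribution of $\Lambda$ converges to that of $\bar\mu^2/2-\bar\mu\xi$, which is read as $+\infty$ if $\bar\mu=\infty$. This limit has no atom at $\pm\varepsilon$, and evaluating its two tails gives $\Delta_{\theta_k}(\mu_k)\to\Delta(\bar\mu)$. As $\Delta$ is continuous on the compact set $[0,\infty]$, the claim follows. Hence,~\eqref{test} implies
\begin{align}
\bE\Delta(\mu)\le\delta+\gamma_\theta+o(1).\label{step1}
\end{align}

\emph{Step 2 (causality).} Let $\alpha:=|r|/\sqrt{\Gamma_T}$. Apply~\eqref{mart} with $R=(\beta+1)\sqrt{\Gamma_T}$ and $a=\theta^{-1/2}$, and note that $\bE|P_0g|^2\le n$. Outside an exceptional event of probability at most ${\rm e}^{-1/(2\theta)}+n\theta+o(1)$, the event in~\eqref{mart} fails and
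\begin{align*}
|P_0g|\le\theta^{-1/2},\qquad k_H|\zeta|\le\sqrt{\Gamma_T},\qquad c|H^\top g|^2/\Gamma_T\ge c-\sqrt\theta .
\end{align*}
If in addition $\alpha\le\beta$, then $|r|+k_H|\zeta|\le R$, and so
\begin{align*}
c-\sqrt\theta-(\beta+1)\sqrt\theta\le\frac{\theta\ip gr}{\sqrt{\Gamma_T}}\le\theta\alpha(|P_0g|+|h|)\le\beta\sqrt\theta+\alpha\mu .
\end{align*}
That is, $\alpha\mu\ge c_\theta$.

\emph{Step 3 (combination).} Outside the exceptional event,
\begin{align*}
\min\{\alpha^2,\beta^2\}\ge c_\theta^2\bigl(v_*-\lambda(\Delta(\mu)-\delta)\bigr).
\end{align*}
For $\alpha\le\beta$, this follows from Step~2 and~\eqref{support}. For $\alpha>\beta$, it holds because the right-hand side never exceeds $\beta^2$. Taking expectations and using~\eqref{step1},
\begin{align*}
\bE\min\{\alpha^2,\beta^2\}\ge c_\theta^2(v_*-\lambda\gamma_\theta)-\beta^2\bigl({\rm e}^{-1/(2\theta)}+n\theta\bigr)-o(1).
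\end{align*}
For $b:=2c/\theta$, we have $\bP(|\zeta|>b)=o(1)$. The left-hand side is therefore at most $\Gamma_T^{-1}\sup_{|\zeta|\le b}\bE|r|^2+o(1)$. Letting $T\to\infty$ and then $\theta\to0$ completes the proof.
\end{proof}

\begin{secrem}
Causality is essential. If the whole record $z$ is available, one can add white noise of variance $\sigma^2$ and project onto the range of $O_T$. For $L=C$, the expected error energy is then at most $b^2+n\sigma^2$ for every $T$.\red
\end{secrem}

\section{Privacy-Preserving Regulators}\label{PPR:s}
\subsection{Motivating Example}
Let $e(t)=u(t)-x_r+d(t)$ with an unknown constant $x_r$. Consider the integral controller
\begin{align*}
u(t+1)=u(t)-k(t)\bigl(e(t)+w(t)\bigr),\qquad u(0)=0,
\end{align*}
where $w$ is white Gaussian noise of variance $\sigma^2$. The same $\sigma$ guarantees privacy for any gain. For a constant gain $k\in(0,2)$, the variance of the error tends to $k\sigma^2/(2-k)>0$. For $k(t)=1/(t+2)$, one has
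\begin{align*}
u(t)-x_r=-\frac1{t+1}\Bigl(x_r+\sum_{j<t}(d(j)+w(j))\Bigr).
\end{align*}
If $d$ has finite energy, the error now tends to zero, and its expected energy grows as $\sigma^2\ln T$. Since $x_r$ is a single number, one might hope to do better by measuring rarely, by using other noise, or by ignoring the error once it is small. We show that no such modification improves the leading term.

The performance of a controller is measured by
\begin{align*}
J_T(b):=\sup_{|[x_0;d]|\le b}\bE\sum_{t<T}|e(t)|^2 .
\end{align*}
Let $J_T^*(b)$ be the infimum of $J_T(b)$ over all controllers that are $(\varepsilon,\delta)$-differentially private for $\Adj_p^c$. The competing controllers may depend on $T$ and $b$. In this section, $p=2$ and $0<\delta<1$.

\subsection{Regulators with Decreasing Gain}
Choose $G_1$ such that $A_p+B_pG_1$ is Schur stable, and let $G:=[G_1\ \ U-G_1X]$. The regulator equations give
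\begin{align}
[I\ \ {-X}](A+BG)=(A_p+B_pG_1)[I\ \ {-X}],\qquad C+D_pG=(C_p+D_pG_1)[I\ \ {-X}].\label{regid}
\end{align}
Hence, under any controller, the deviation $\chi:=x_p-Xx_r$ satisfies
\begin{align}
\left\{\begin{array}{l}
\chi(t+1)=(A_p+B_pG_1)\chi(t)+B_p(u(t)-Gx(t)),\\
e(t)=(C_p+D_pG_1)\chi(t)+D_p(u(t)-Gx(t))+d(t).
\end{array}\right.\label{chi}
\end{align}
In particular,
\begin{align}
|e|\lesssim|\zeta|+|u-Gx|.\label{gain}
\end{align}

We use the observer-based regulator with the gain $K_t$ and input noise:
\begin{align}
\left\{\begin{array}{l}
u(t)=Gx_c(t),\qquad x_c(0)=0,\\
x_c(t+1)=Ax_c(t)+Bu(t)+K_t\bigl(e(t)+w(t)-Cx_c(t)-D_pu(t)\bigr).
\end{array}\right.\label{con}
\end{align}
The variable $v$ of Lemma~\ref{v:lem} is drawn once. Given $v$, the entries of $w$ are i.i.d. Gaussian with mean zero and variance $c^2v$. This controller depends neither on $T$ nor on $b$.

Note that $x_c-x_f$ obeys~\eqref{KF} with $z$ replaced by $z+w$. This has two consequences. First, $u$ is a function of $z+w$, so the controller is $(\varepsilon,\delta)$-differentially private for $\Adj_2^c$. Second, $x_c-x$ is the error~\eqref{err} with $d$ replaced by $d+w$. Thus, for $|\zeta|\le b$ and any $L$,
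\begin{align}
\bE|x_c(t)-x(t)|^2\le(b^2+c^2v_*)\tr\Pi_t,\qquad
\bE\sum_{t<T}|L(x_c(t)-x(t))|^2\le k_H^2b^2+c^2v_*\Gamma_T .\label{upper}
\end{align}

We can now state the main result.

\begin{secthm}\label{main:thm}
Suppose that Assumption~\ref{reg:ass} holds with $\rho(A)=1$, and let $p=2$ and $0<\delta<1$.
\begin{enumerate}
\item Under the private controller~\eqref{con}, $e(t)\to0$ almost surely for every $x_0$ and every $d$ of finite energy. For every $b>0$,
\begin{align*}
J_T(b)\le c^2v_*\kappa\ln T+O(\sqrt{\ln T}).
\end{align*}
\item This constant is optimal among all private controllers:
\begin{align*}
\lim_{b\to\infty}\liminf_{T\to\infty}\frac{J_T^*(b)}{\ln T}=\lim_{b\to\infty}\limsup_{T\to\infty}\frac{J_T^*(b)}{\ln T}=c^2v_*\kappa .
\end{align*}
\end{enumerate}
\end{secthm}
\begin{proof}
1) Let $\chi_c:=[I\ \ {-X}]x_c$ and $\nu_c:=d+w-C(x_c-x)$. From~\eqref{regid} and~\eqref{con},
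\begin{align}
\chi_c(t+1)&=(A_p+B_pG_1)\chi_c(t)+[I\ \ {-X}]K_t\nu_c(t),\qquad\chi_c(0)=0,\nonumber\\
e(t)&=-C(x_c(t)-x(t))+(C_p+D_pG_1)\chi_c(t)+d(t).\label{split}
\end{align}
By~\eqref{upper}, $\bE|\nu_c(t)|^2$ is bounded, and $K_t=O(1/t)$ by Lemma~\ref{gram:lem}. Hence, $\bE\sum_{t\ge0}|\chi_c(t)|^2$ is bounded uniformly on $|\zeta|\le b$. Minkowski's inequality,~\eqref{split}, and~\eqref{upper} with $L=C$ give $J_T(b)^{1/2}\le(c^2v_*\Gamma_T)^{1/2}+O(1)$. The bound on $J_T(b)$ follows from Lemma~\ref{H:lem}.

Given $v$, the vector $x_c(t)-x(t)$ is Gaussian with second moment $O(1/t)$. Its fourth moments are summable, so it tends to zero almost surely. The other two terms in~\eqref{split} are almost surely square summable.

2) For any private controller, $\hat s(t):=-Cx_f(t)-D_pu(t)$ is a private predictor. For $L=C$, its error is $r=d-e$ by~\eqref{z}, so $|e|\ge|r|-b$. Theorem~\ref{pred:thm} and Lemma~\ref{H:lem} give the lower bound, and item~1) gives the upper bound.
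\end{proof}

The leading term does not depend on the stable poles, zeros or delays of the plant, nor on $G_1$. One may therefore tune $G_1$ for the transient response at no asymptotic cost. Without noise, $J_T(b)$ is bounded by~\eqref{gain} and Lemma~\ref{H:lem}, so the whole logarithmic term is due to privacy.

\subsection{Exponentially Unstable Modes}
If $\rho(A)>1$, the gain $K_t$ does not vanish and the choice of $G_1$ matters. We impose the usual regularity condition of linear quadratic control.

\begin{secass}\label{ric:ass}
There exists $P\succeq0$ such that $M:=D_p^\top D_p+B_p^\top PB_p\succ0$, the gain $G_1:=-M^{-1}(B_p^\top PA_p+D_p^\top C_p)$ makes $A_p+B_pG_1$ Schur stable, and $P=A_p^\top PA_p+C_p^\top C_p-G_1^\top MG_1$.\red
\end{secass}

A controller might reduce the error by letting the state diverge along an unstable zero. To account for this, let $\tilde J_T(b)$ and $\tilde J_T^*(b)$ be defined as $J_T(b)$ and $J_T^*(b)$, with the terminal penalty $|\chi(T)|_P^2$ added to the error energy. The penalty is $O(1)$ for any controller that keeps $\chi$ bounded in mean square uniformly on $|\zeta|\le b$.

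\begin{secthm}\label{unst:thm}
Suppose that Assumptions~\ref{reg:ass} and~\ref{ric:ass} hold with $\rho(A)>1$, and let $p=2$ and $0<\delta<1$. Then $\gamma:=\tr(MG\Pi G^\top)>0$, and
\begin{align*}
\lim_{b\to\infty}\liminf_{T\to\infty}\frac{\tilde J_T^*(b)}T=\lim_{b\to\infty}\limsup_{T\to\infty}\frac{\tilde J_T^*(b)}T=c^2v_*\gamma .
\end{align*}
The controller~\eqref{con}, with $G_1$ from Assumption~\ref{ric:ass}, attains this rate and keeps $\chi$ bounded in mean square.
\end{secthm}
\begin{proof}
Let $\bar P:=[I\ \ {-X}]^\top P[I\ \ {-X}]$ and $L:=M^{1/2}G$. Completing the square in the variables $\chi$ and $u-Ux_r$ gives, for all $x$ and $u$,
\begin{align}
|Cx+D_pu|^2+|Ax+Bu|_{\bar P}^2=|x|_{\bar P}^2+|u-Gx|_M^2 .\label{square}
\end{align}
For $u=0$, this reads $L^\top L=C^\top C+A^\top\bar PA-\bar P$. Since $\Pi_{t+1}\preceq A\Pi_tA^\top$, we have $\Pi\preceq A\Pi A^\top$. Therefore, $\gamma\ge\tr(C\Pi C^\top)$, which is positive because $CV_u\ne0$. By Lemma~\ref{gram:lem}, $\Gamma_T/T\to\gamma$.

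For any private controller, $\hat s:=M^{1/2}(u-Gx_f)$ is a private predictor with the error $r=M^{1/2}(u-Gx)$. Summing~\eqref{square} over time yields
\begin{align*}
|e-d|^2+|\chi(T)|_P^2=|\chi(0)|_P^2+|r|^2 .
\end{align*}
Thus, $\tilde J_T(b)^{1/2}$ and $\sup_{|\zeta|\le b}(\bE|r|^2)^{1/2}$ differ by at most a constant times $b$, uniformly over controllers. The lower bound follows from Theorem~\ref{pred:thm}, and the upper bound from~\eqref{upper}. Boundedness of $\chi$ follows from~\eqref{chi} and~\eqref{upper}.
\end{proof}

\subsection{Open-Loop Privacy of Nonlinear Controllers}
We return to Remark~\ref{open:rem}. Privacy for fixed inputs is known to be weaker than privacy for inputs that depend on past outputs~\cite{DMR:22,BGW:26}. A feedback loop creates such a dependence, and a nonlinear controller can detect it with a random probe, as in physical watermarking~\cite{MS:09}.

\begin{secprop}\label{open:prop}
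For every $0<\delta<1$, there is a controller whose open-loop map $e\mapsto u$ is $(0,\delta)$-differentially private for all pairs of error sequences, and for which $\sup_TJ_T(b)<\infty$ for every $b$.
\end{secprop}
\begin{proof}
Some Markov parameter of the plant, say that of lag $k$, has a nonzero $(i,l)$ entry $a$. Otherwise $e=z$ for all controllers, which contradicts the bounded cost of~\eqref{con} with $w=0$.

The controller works in rounds $j=1,2,\dots$ of $k+1$ steps. Round $j$ starts with an impulse of size $j!\,\iota_j$ on the $l$th input, where $\iota_j$ is drawn independently and uniformly from $\{1,\dots,\lceil2^{j+1}/\delta\rceil\}$. At the last step, the controller subtracts from $e_i$ the response to the earlier rounds, divides by $j!\,a$, and rounds to the nearest integer. If the result is $\iota_j$, it switches permanently to~\eqref{con} with $w=0$, whose observer has been running from time zero with the actual inputs.

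For a fixed error sequence, the rounded value is independent of $\iota_j$. So the switch ever occurs with probability at most $\sum_j2^{-j-1}\delta=\delta/2$. Every output distribution is then within total variation distance $\delta/2$ of that of the controller that never switches, which proves open-loop privacy.

In closed loop, the test succeeds once $|z(t)|<j!\,|a|/2$. Since $z$ grows at most exponentially, this happens by a round that depends only on $b$. After the switch, $u-Gx=G\tilde x$. The claim follows from Lemma~\ref{H:lem} and~\eqref{gain}.
\end{proof}

This controller meets the open-loop requirement, yet in operation it uses the exact error after a finite time.

\section{Examples}\label{Ex:s}
Consider the sampled two-node DC microgrid of~\cite[Section~IV]{KC:20}, and suppose that the common voltage set point $V^*$ reaches the controller only through the error. The plant is an asymptotically stable RLC network, and the exosystem is $x_r=V^*$ with $A_r=1$. The equilibrium with $V_i=u_i=V^*$ and zero current deviations solves the regulator equations, so Assumption~\ref{reg:ass} holds. A step in a user's load, at any time, adds an exponentially decaying free response to the error, which is a perturbation $d$ of finite energy.

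Here, $\kappa=1$. Take $c=1$, $\varepsilon=0.3$ and $\delta=0.0446$, which are among the values used in~\cite{KC:20}. By Remark~\ref{v:rem}, $v_*=\Psi^{-1}(0.9554)\approx8.0$. The least error energy in the sense of Theorem~\ref{main:thm} is thus approximately $8.0\ln T$, whatever the positive circuit parameters are.

For a stable single-output plant satisfying Assumption~\ref{reg:ass}, a step reference gives $\kappa=1$, a sinusoid gives $\kappa=2$, a ramp gives $\kappa=4$, and a parabola gives $\kappa=9$. A ramp therefore costs twice as much as a sinusoid, although both have two unknown parameters.

Finally, let $x_p(t+1)=ax_p(t)+u(t)$ and $e=x_p+d$ with $|a|>1$. Then $P=M=1$, $G=-a$ and $\Pi=a^2-1$. By Theorem~\ref{unst:thm}, the least mean square error per step is $c^2v_*a^2(a^2-1)$. For $a=1.1$ and the above privacy level, this is approximately $2.0$.

\section{Other Adjacency Relations and Pure Privacy}\label{Oth:s}
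The adjacency relation of~\cite{KC:20} allows general $p$-norms, and the Laplace mechanism allows $\delta=0$. In this section, we determine the order of the least error energy in these cases. We do not determine the constants.

\begin{secthm}\label{table:thm}
Suppose that Assumption~\ref{reg:ass} holds. Fix $1\le p<\infty$, $0\le\delta<1$ and $b>0$. As $T\to\infty$, $J_T^*(b)$ is bounded above and below by positive multiples of the following quantities:
\begin{align*}
\begin{array}{c|ccc}
&\ 1\le p<2\ &\ p=2\ &\ p>2\ \\\hline
\rho(A)=1,\ \delta>0&1&\ln T&T^{1-2/p}\\
\rho(A)=1,\ \delta=0&1&(\ln T)^2&T^{1-2/p}\\
\rho(A)>1,\ \delta>0&T&T&T^{2-2/p}\\
\rho(A)>1,\ \delta=0&T^{3-2/p}&T^2&T^{3-2/p}
\end{array}
\end{align*}
The lower bounds hold even if the performance is evaluated only for $d=0$. Moreover, if $\rho(A)=1$, there is a single $(\varepsilon,0)$-differentially private controller for $\Adj_p^c$ under which $e(t)\to0$ almost surely for every $x_0$ and every $d$ of finite energy.
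\end{secthm}

In particular, for an exponentially unstable system, the optimal error per step is bounded in $T$ exactly when $p=1$, or when $p\le2$ and $\delta>0$. The proof occupies the next two subsections.

\subsection{Upper Bounds}
We use the Laplace mechanism~\cite{DMN:06}: if a vector changes by at most $\varepsilon$ in the $1$-norm between adjacent data, then adding i.i.d. standard Laplace noise to it is $(\varepsilon,0)$-differentially private. A controller designed for the horizon $T$ outputs zero from time $T$ on.

Let $\rho(A)>1$. The bounds~\eqref{upper} hold for any zero-mean i.i.d. noise if $c^2v_*$ is replaced by its variance $\sigma^2$. By~\eqref{gain}, the controller~\eqref{con} then has $J_T(b)\lesssim1+\sigma^2T$. H\"older's inequality gives $|d|\le(qT)^{\max\{0,1/2-1/p\}}|d|_p$ and $|d|_1\le(qT)^{1-1/p}|d|_p$. Hence, Gaussian noise with $\sigma^2\asymp T^{\max\{0,1-2/p\}}$ suffices for $\delta>0$, and Laplace noise with $\sigma^2\asymp T^{2-2/p}$ suffices for $\delta=0$. This proves the upper bounds in the last two rows.

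Let $\rho(A)=1$. In view of Theorem~\ref{main:thm}, it suffices to treat $\delta=0$. We release statistics only at dyadic times, a device familiar from continual counting~\cite{CSS:11}. Let $F_k:=O_{2^k}S_{2^k}^c$. By Lemma~\ref{gram:lem}, $(F_k^*F_k)^{-1}$ exists and is bounded for $k\ge k_0$, for some $k_0\ge1$. The controller applies $u=Gx_f$ before time $2^{k_0}$. For $2^k\le t<2^{k+1}$, it applies
\begin{align*}
u(t)=G\Bigl(x_f(t)+{\rm Re}\bigl(A^tS_{2^k}^c(F_k^*F_k)^{-1}y_k\bigr)\Bigr),\qquad y_k:=F_k^*z_{<2^k}+\sigma_kw_k,
\end{align*}
where the real and imaginary parts of the entries of $w_k$ are i.i.d. standard Laplace variables.

Define $a_k(d):=2^{-k/2}\sum_{t<2^k}|d(t)|$. Lemma~\ref{gram:lem} gives $|F_k^*d_{<2^k}|\lesssim a_k(d)$. Moreover,
\begin{align}
a_k(d)\lesssim2^{k(1/2-1/p)}|d|_p,\qquad\sum_ka_k(d)^2\lesssim|d|^2 .\label{ak}
\end{align}
The first bound is H\"older's inequality. For the second, let $d^{(0)}:=d(0)$, and let $d^{(i)}$ be the part of $d$ on $[2^{i-1},2^i)$. Then $a_k(d)\le\sum_{i\le k}2^{(i-k)/2}|d^{(i)}|$, and Young's convolution inequality applies. The input $u$ is a function of the $y_k$. So the controller is $(\varepsilon,0)$-differentially private if $\sum_ka_k(d)/\sigma_k$ is below a small enough constant whenever $|d|_p\le c$.

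Split $x_0=x_0^c+x_0^s$ into its unit-circle and stable components, and let $d'(t):=d(t)+CA^tx_0^s$, so that $|d'|\lesssim|\zeta|$. The least squares step reproduces $x_0^c$ exactly. Thus, for $2^k\le t<2^{k+1}$,
\begin{align}
|u(t)-Gx(t)|\lesssim2^{-k/2}\bigl(a_k(d')+\sigma_k|w_k|\bigr)+|A^tx_0^s|.\label{dyadic}
\end{align}
With $\bar k:=\lfloor\log_2T\rfloor$, it follows from~\eqref{gain} and~\eqref{ak} that $J_T(b)\lesssim1+\sum_{k\le\bar k}\sigma_k^2$. By~\eqref{ak}, each of the following choices is private for a large enough constant $\sigma$.
\begin{enumerate}
\item For any $p$, take $\sigma_k=\sigma k^22^{k(1/2-1/p)}$ for all $k$. The right-hand side of~\eqref{dyadic} tends to zero almost surely, and so does $e(t)$ by~\eqref{chi}. For $p<2$, $J_T(b)$ is bounded.
\item For $p=2$, take $\sigma_k=\sigma\bar k^{1/2}$ for $k\le\bar k$. Then $J_T(b)\lesssim(\ln T)^2$.
\item For $p>2$, take $\sigma_k=\sigma2^{(k+\bar k)(1/2-1/p)/2}$ for $k\le\bar k$. Then $J_T(b)\lesssim T^{1-2/p}$.
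\end{enumerate}

\subsection{Lower Bounds}
Take $L=C$ and the predictor $\hat s=-Cx_f-D_pu$, so that $r=-e$ when $d=0$. Restrict $x_0$ to the real invariant subspace spanned by the real and imaginary parts of an eigenvector whose eigenvalue has modulus $\rho:=\rho(A)$. In this subsection, $(C,A)$ and all derived matrices refer to this restriction, which is observable and has dimension at most two. In a suitable basis, $A/\rho$ is orthogonal; the change of basis only alters $b$ by a constant factor. Observability then gives $|CA^t\varphi|^2+|CA^{t+1}\varphi|^2\asymp\rho^{2t}|\varphi|^2$ for all $\varphi$. For a fixed unit vector $\varphi$ and large $t$, it follows that
\begin{align}
\begin{array}{llll}
\rho=1:\ &|O_t\varphi|_p\asymp t^{1/p},\ &\tr(C\Pi_tC^\top)\asymp1/t,\ &|Y_t|\lesssim1/t,\\
\rho>1:\ &|O_t\varphi|_p\asymp\rho^t,\ &\tr(C\Pi_tC^\top)\asymp1,\ &|Y_t|\lesssim\rho^{-t}.
\end{array}\label{orders}
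\end{align}

The first bound is a packing argument in the style of~\cite{HT:10}. Let $f_t(\alpha)$ be the value of $\bE|e(t)|^2$ for $x_0=\alpha\varphi$ and $d=0$. Fix an integer $N\ge2{\rm e}^\varepsilon/(1-\delta)$, and let $\tau_t:=c/(N|O_t\varphi|_p)$. The open balls of radius $\tau_t|CA^t\varphi|/2$ around $(\alpha+j\tau_t)CA^t\varphi$, $j=1,\dots,N$, are disjoint. For $x_0=\alpha\varphi$, one of them, say the $j$th, contains $\hat s(t)$ with probability at most $1/N$. The records $z_{<t}$ for $\alpha\varphi$ and $(\alpha+j\tau_t)\varphi$ are adjacent. So for the latter initial state, this probability is at most $(1+\delta)/2$. Hence,
\begin{align*}
\sum_{j=1}^Nf_t(\alpha+j\tau_t)\ge\frac{1-\delta}8\tau_t^2|CA^t\varphi|^2 .
\end{align*}
Choose $t_0$ such that $N\tau_t\le b/2$ for $t\ge t_0$. Integrating over $\alpha\in[0,b/2]$ and summing over $t$, we obtain
\begin{align*}
J_T(b)\ge\frac1b\int_0^b\sum_{t<T}f_t(\alpha)\,{\rm d}\alpha\gtrsim\sum_{t_0\le t<T}\frac{|CA^t\varphi|^2}{|O_t\varphi|_p^2}.
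\end{align*}
The last sum has the order of $\sum_{1\le t<T}t^{-2/p}$ if $\rho=1$, and of $T$ if $\rho>1$. This proves the first row, the second row for $p\ne2$, and the third row for $p\le2$.

For the remaining entries, either $\rho>1$, or $\rho=1$ and $p=2$. We use Lemma~\ref{mask:lem} with $\cI=\{t:\sqrt T\le t<T\}$. By~\eqref{orders}, $\Gamma\asymp\ln T$ if $\rho=1$, and $\Gamma\asymp T$ if $\rho>1$. With $[x_0;d]=\eta H^\top g$, define the event
\begin{align*}
\cG:=\bigl\{\Gamma/2\le|H^\top g|^2\le2\Gamma,\ \ |d|_p\le\eta\ell\bigr\},
\end{align*}
which does not depend on $\eta$. For $\rho=1$ and $p=2$, take $\ell=\sqrt{2\Gamma}$. For $\rho>1$, the entries of $d/\eta$ are Gaussian with bounded variances by~\eqref{mask} and~\eqref{orders}, and we take $\ell$ to be a large multiple of $T^{1/p}$. In both cases, $\cG$ fails with probability at most $(1-\delta)/4$ for large $T$.

Let $j$ be a positive integer, with $j=1$ if $\delta>0$. Let $0<N\le\sqrt{\Gamma/2}/k_H$, and set
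\begin{align*}
\eta:=jc/\ell,\qquad R:=\eta\Gamma/N,\qquad\cS:=\{y:|y|\le R,\ \ip gy\le NR/4\}.
\end{align*}
Let $r$ and $r_0$ be the errors on $[x_0;d]$ and $[x_0;0]$, respectively. On $\cG$, we have $k_H|\zeta|\le R$ and $\eta|H^\top g|^2\ge NR/2$. So~\eqref{mart}, with $2R$ in place of $R$ and $a=N/8$, gives $\bP(\cG,\,r\in\cS)\le{\rm e}^{-N^2/128}$. On $\cG$, we also have $|d|_p\le jc$. Conditioning on $g$ and applying privacy $j$ times along the segment from $0$ to $d$ yields
\begin{align*}
\bP(\cG,\,r_0\in\cS)\le{\rm e}^{j\varepsilon-N^2/128}+\delta .
\end{align*}

The error $r_0$ depends on $(g(t))_{t\in\cI}$ only through $x_0$, that is, through an orthogonal projection of rank at most two. The complementary projection is independent of $(x_0,\omega)$. Hence, $\ip g{r_0}/|r_0|$, read as zero if $r_0=0$, has second moment at most $3$. By Markov's inequality, $\bP(|r_0|\le R,\,r_0\notin\cS)\le48/N^2$. Altogether,
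\begin{align}
\bP(|r_0|\le R)\le\frac{1-\delta}4+\frac{48}{N^2}+{\rm e}^{j\varepsilon-N^2/128}+\delta .\label{final}
\end{align}

If $\delta>0$, let $N$ be a large constant, so that $R\asymp\Gamma/\ell$. If $\delta=0$, let $N=\sqrt{\Gamma/2}/k_H$ and $j=\lfloor N^2/(256\varepsilon)\rfloor$, so that $R\asymp\Gamma^{3/2}/\ell$. In both cases,~\eqref{final} gives $\bP(|r_0|>R)\ge(1-\delta)/2$ for large $T$. Furthermore, $\eta\lesssim\Gamma$, and so $\bE|x_0|^2\lesssim\Gamma^2\sum_{t\ge\sqrt T}|Y_t|^2\to0$ by~\eqref{orders}. Thus, $|x_0|\le b$ and $|r_0|>R$ hold together with probability bounded away from zero, and $J_T(b)\gtrsim R^2$. For $\rho=1$, $p=2$ and $\delta=0$, we have $R^2\asymp(\ln T)^2$. For $\rho>1$, we have $R^2\asymp T^{2-2/p}$ if $\delta>0$, and $R^2\asymp T^{3-2/p}$ if $\delta=0$. This completes the proof of Theorem~\ref{table:thm}.\hfill$\square$

\section{Conclusion}\label{Con:s}
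We have determined how accurately a known linear system can be regulated by private error feedback. When no mode lies outside the unit circle, the internal model does not prevent exact private regulation. For $2$-norm adjacency and $\delta>0$, the least worst-case error energy is asymptotically the optimal noise variance times the log-determinant of the regularized observability Gramian, and no nonlinear or randomized design improves on the classical regulator with a decreasing gain. Exponentially unstable modes make the growth at least linear, and we have found its order for every finite $p$.

Several questions remain. The exact constants are proved for the worst case over a large ball of input data; for $d=0$ alone, only the order is established. The constants for $p\ne2$ and for $\delta=0$ are open, and some of the upper bounds in Theorem~\ref{table:thm} use controllers that know the horizon. Since internal models are valued for their robustness, it is also of interest whether the constant in~\eqref{headline} can be attained when the plant is only approximately known.

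\appendix[Proof of Lemma~\ref{gram:lem}]
Let $V_s$ be a basis matrix of the stable invariant subspace of $A$. Let $\varphi_{i,1},\dots,\varphi_{i,m_i}$ be the Jordan chains for the eigenvalues $\lambda_i$ on the unit circle, where $\varphi_{i,1}$ is the eigenvector. Let $S_t^c$ have the columns $t^{1/2-k}\varphi_{i,k}$, and define
\begin{align*}
S_t:=\begin{bmatrix}V_s&S_t^c&V_uA_u^{-t}\end{bmatrix},\qquad\Omega_t:=S_t^*(I+\cO_t)S_t,
\end{align*}
where absent blocks are omitted. The binomial formula gives, uniformly in $0\le j\le2t$,
\begin{align}
A^j\,t^{1/2-k}\varphi_{i,k}=t^{-1/2}\lambda_i^{j-k+1}\frac{(j/t)^{k-1}}{(k-1)!}\,\varphi_{i,1}+O(t^{-3/2}).\label{chain}
\end{align}
In particular, $|A^jS_t^c|\lesssim t^{-1/2}$.

We show that $\Omega_t$, the Gram matrix of the columns of $[I;O_t]S_t$, converges to a block diagonal positive definite matrix. The stable diagonal block converges and dominates $V_s^*V_s$. The unstable diagonal block converges to $\Omega_u$, which is positive definite because $(CV_u,A_u)$ is observable.

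By~\eqref{chain}, each entry of the middle block is, up to $O(1/t)$, a constant multiple of $t^{-1}\sum_{j<t}(\bar\lambda_i\lambda_{i'})^j(j/t)^{k+k'-2}$. If $\lambda_i\ne\lambda_{i'}$, this tends to zero by summation by parts. For a common eigenvalue, the limits form the Gram matrix in $L_2[0,1]$ of nonzero multiples of the functions $\tau\mapsto\tau^{k-1}C\varphi_{i,1}$. By detectability, $C$ is injective on the eigenspace. So the vectors $C\varphi_{i,1}$, and hence these functions, are linearly independent. The middle block thus has a positive definite limit. Since $S_t^c\to0$, this is also the limit of $(S_t^c)^*\cO_tS_t^c$.

The stable and unstable columns of $[I;O_t]S_t$ have bounded $1$-norms, while the entries of the middle columns are $O(t^{-1/2})$. The corresponding off-diagonal blocks therefore tend to zero. The stable columns decay exponentially from the top, and the unstable columns decay exponentially from the bottom, so their inner products also tend to zero.

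Finally, $A^tS_t=[A^tV_s\ \ O(t^{-1/2})\ \ V_u]$ and $\Pi_t=(A^tS_t)\Omega_t^{-1}(A^tS_t)^*$. This gives $\Pi_t\to V_u\Omega_u^{-1}V_u^*$ if $\rho(A)>1$, and $\Pi_t=O(1/t)$ if $\rho(A)=1$. In the latter case,
\begin{align*}
\ln\det(I+\cO_t)=\ln\det\Omega_t-2\ln|\det S_t|=\sum_i\sum_{k=1}^{m_i}(2k-1)\ln t+O(1)=\kappa\ln t+O(1).
\end{align*}
\hfill$\square$

\end{document}
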